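# A Short Proof of Convergence of the Expected Residual Minimization Method for a Class of Stochastic Quasivariational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic quasivariational inequality problems with an affine mapping whose coefficients are square integrable and a constraint set $S+Nx$, where $S$ is nonempty, closed and convex. Ma and Huang showed that, with probability one, accumulation points of optimal solutions (stationary points) of the sample average approximations are optimal solutions (stationary points) of the expected residual minimization problem. We give a short, self-contained proof under the same assumptions. We first obtain a quadratic bound for the difference between the regularized gap function and its tangent plane. Then we average this bound, which shows that the expected residual is differentiable. Finally, we pass to the limit in the same bound, which gives both convergence statements at once. The only limit theorem of probability used is the scalar strong law of large numbers.

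## 1. Introduction

Quasivariational inequalities describe equilibria in which the constraints depend on the state, as in generalized Nash games. Given $F:\mathbb R^n\to\mathbb R^n$ and closed convex sets $S(x)\subseteq\mathbb R^n$, the quasivariational inequality problem (QVIP) asks for $x^*\in S(x^*)$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\quad \forall x\in S(x^*). \tag{1.1}$$

A constant $S(x)$ gives the usual variational inequality. In the stochastic problem (SQVIP), $F(x)$ is replaced by $F(x,\omega)$, where $\omega$ ranges over a probability space $(\Omega,\mathcal F,P)$. A single point rarely solves (1.1) for almost every $\omega$. The expected residual minimization (ERM) method therefore minimizes the mean of a residual, which in computations is replaced by a sample average.

Chen and Fukushima [1] introduced this method for linear complementarity problems. Luo and Lin [2] applied it to variational inequalities, with the regularized gap function of Fukushima [3] as the residual, and Agdeppa, Yamashita and Fukushima [4] studied convex models. Ma and Huang [5] treated the SQVIP with $S(x)=S+Nx$ and $F(x,\omega)=M(\omega)x+Q(\omega)$, where $M$ and $Q$ are square integrable. Their main result [5, Theorems 5.1 and 5.3] is that optimality and stationarity pass from the sampled problems to the ERM problem.

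The proof in [5] uses a Danskin-type theorem on optimal value functions, a dominating bound for the gradient, differentiation under the integral sign, and separate Lipschitz estimates for values and gradients. The shortest alternative known to us replaces the last step by a uniform law of large numbers, applied once to values and once to gradients; see [6, Chapters 5 and 7] and the account in [7]. That route keeps the first three steps and moves the fourth into the uniform law. Nonsmooth problems have been treated through Lipschitzian laws by Tian and Royset [7] and through an epigraphical law by Milz [8].

In this paper, we prove the result of [5], under its original assumptions, from one inequality for the residual:

$$|f_\alpha(y,\omega)-f_\alpha(x,\omega)-\langle\nabla_xf_\alpha(x,\omega),y-x\rangle|\le L(\omega)\|y-x\|^2,\qquad \mathbb EL<\infty. \tag{1.2}$$

We obtain it by expanding a quadratic form, so no Danskin-type theorem is needed. Its expectation replaces the dominating bound and differentiation under the integral sign. Its limit along sample averages shows that tangent planes converge, which replaces both Lipschitz estimates, or both uses of the uniform law.

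The underlying ideas have classical sources. Quadratic bounds of this kind go back to Moreau's treatment of proximal envelopes [9]. For convex functions, convergence on a dense set is known to imply convergence of values and gradients [10, Theorems 10.8 and 25.7], and Lemma 5.1 below is a variant of this fact with a direct proof. Davis and Drusvyatskiy [11] give quantitative results of the same kind for weakly convex functions. Our contribution is the reduction of the whole argument to (1.2), and none of these results is assumed.

Section 2 sets up the problem. Section 3 proves the quadratic bound, Section 4 averages it, and Section 5 proves the convergence theorem. Remarks 3.3 and 4.2, which the main proof does not use, recover the remaining theorems of [5].

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_n$ for the standard basis. Fix $\alpha>0$, a nonempty closed convex set $S\subseteq\mathbb R^n$, and a symmetric positive-definite matrix $G$ with smallest eigenvalue $\lambda_{\min}$. Put $\|u\|_G^2=\langle u,Gu\rangle$ and

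$$p(u,v):=\langle v,u\rangle-\frac\alpha2\|u\|_G^2,\qquad \psi(u,v):=\max_{z\in S}p(u-z,v). \tag{2.1}$$

The maximum is attained at exactly one point, because $p(u-z,v)$ is strictly concave in $z$ and tends to $-\infty$ as $\|z\|\to\infty$. With $c:=1/(2\alpha\lambda_{\min})$, we have

$$p(u,v)\le\|v\|\|u\|-\frac{\alpha\lambda_{\min}}2\|u\|^2\le c\|v\|^2. \tag{2.2}$$

If $S(x)=S+m(x)$, the substitution $y=z+m(x)$ expresses the regularized gap function of (1.1) as

$$f_\alpha(x):=\max_{y\in S(x)}\Big\{-\langle F(x),y-x\rangle-\frac\alpha2\|y-x\|_G^2\Big\}=\psi(x-m(x),F(x)). \tag{2.3}$$

For the stochastic problem we use the hypotheses of [5].

**Assumption 2.1.** $S(x)=S+Nx$ for an $n\times n$ matrix $N$, and $F(x,\omega)=M(\omega)x+Q(\omega)$, where $M:\Omega\to\mathbb R^{n\times n}$ and $Q:\Omega\to\mathbb R^n$ are measurable and $\mathbb E[\|M\|^2+\|Q\|^2]<\infty$.

Let $A:=I-N$. The residual is then $f_\alpha(x,\omega)=\psi(Ax,F(x,\omega))$, and the feasible set $X:=\{x:x\in S(x)\}=\{x:Ax\in S\}$ is closed. The ERM problem is

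$$\min_{x\in X}\ \Theta(x):=\mathbb Ef_\alpha(x,\omega). \tag{2.4}$$

For independent samples $\omega_1,\omega_2,\dots$ with law $P$ and sample sizes $N_k\to\infty$, its sample average approximation is

$$\min_{x\in X}\ \Theta_k(x):=\frac1{N_k}\sum_{i=1}^{N_k}f_\alpha(x,\omega_i). \tag{2.5}$$

We use the strong law of large numbers in its usual form: for each integrable $\phi:\Omega\to\mathbb R$, the averages $N_k^{-1}\sum_{i=1}^{N_k}\phi(\omega_i)$ tend to $\mathbb E\phi$ with probability one.

## 3. Quadratic Bounds and Differentiability of $f_\alpha(x)$

We begin with the function $\psi$.

**Lemma 3.1.** *Let $u,v\in\mathbb R^n$, let $\bar z$ attain the maximum in* (2.1)*, and put $w=u-\bar z$ and $g=v-\alpha Gw$. Then, for all $a,b\in\mathbb R^n$,*

$$p(a,b)\le\psi(u+a,v+b)-\psi(u,v)-\langle g,a\rangle-\langle w,b\rangle\le c\|b\|^2. \tag{3.1}$$

*In particular, $\psi$ is differentiable, with $\nabla\psi(u,v)=(g,w)$.*

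*Proof.* Since $p(w,v)=\psi(u,v)$, expanding the quadratic form $p$ gives

$$p(w+d,v+b)=\psi(u,v)+\langle g,d\rangle+\langle w,b\rangle+p(d,b).$$

Set $d=a+\bar z-z$ and maximize over $z\in S$. This shows that the middle member of (3.1) equals

$$\max_{z\in S}\big\{\langle g,\bar z-z\rangle+p(a+\bar z-z,b)\big\}.$$

The choice $z=\bar z$ gives the lower bound. The term $\langle g,\bar z-z\rangle$ is the derivative of $p(u-\cdot,v)$ at its maximizer $\bar z$ in the direction $z-\bar z$. It is nonpositive because $S$ is convex, so (2.2) gives the upper bound. Both bounds are $O(\|a\|^2+\|b\|^2)$, which proves the last assertion. □

**Theorem 3.2.** *Let $S(x)=S+Nx$ and $F(x)=Mx+Q$ for fixed matrices $M,N$ and a fixed vector $Q$. Put $A=I-N$ and*

$$L:=c\|M\|^2+\|A\|\|M\|+\frac\alpha2\|G\|\|A\|^2. \tag{3.2}$$

*Then $f_\alpha$ is differentiable and, for all $x,h\in\mathbb R^n$,*

$$-L\|h\|^2\le p(Ah,Mh)\le f_\alpha(x+h)-f_\alpha(x)-\langle\nabla f_\alpha(x),h\rangle\le L\|h\|^2. \tag{3.3}$$

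*Proof.* Apply Lemma 3.1 with $(u,v)=(Ax,Mx+Q)$ and $(a,b)=(Ah,Mh)$. By (2.3) and the chain rule, $\langle g,a\rangle+\langle w,b\rangle=\langle\nabla f_\alpha(x),h\rangle$. By (3.2), both $|p(Ah,Mh)|$ and $c\|Mh\|^2$ are at most $L\|h\|^2$. □

*Remark 3.3.* Completing the square shows that $\bar z$ is the projection of $u-\alpha^{-1}G^{-1}v$ onto $S$ in the norm $\|\cdot\|_G$. This projection is continuous, so $\nabla\psi$ is continuous. Hence, by (2.3), $f_\alpha$ is continuously differentiable whenever $F$ and $m$ are, and

$$\nabla f_\alpha(x)=(I-m'(x))^Tg+F'(x)^Tw.$$

Here primes denote Jacobians, and $g,w$ are taken at $(u,v)=(x-m(x),F(x))$. This is [5, Theorem 3.2]. For $m\equiv0$ it is due to Fukushima [3]; for moving sets, see also Dietrich [12] and Harms, Kanzow and Stein [13].

## 4. Properties of the Expected Residual $\Theta$

Under Assumption 2.1, let $L(\omega)$ be the number (3.2) for $M=M(\omega)$. Then $\mathbb EL<\infty$, and Theorem 3.2 gives (1.2) for all $x,y\in\mathbb R^n$ and all $\omega\in\Omega$.

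**Theorem 4.1.** *Under Assumption 2.1, $\Theta$ is finite and differentiable on $\mathbb R^n$, and $\nabla\Theta(x)=\mathbb E\nabla_xf_\alpha(x,\omega)$.*

*Proof.* Since $\psi$ is continuous, $f_\alpha(x,\cdot)$ is measurable. It is integrable because, for a fixed $z_0\in S$,

$$p(Ax-z_0,F(x,\omega))\le f_\alpha(x,\omega)\le c\|F(x,\omega)\|^2,$$

and the left member is affine in $F(x,\omega)$. The $j$th component of $\nabla_xf_\alpha(x,\cdot)$ is measurable as a limit of difference quotients, and integrable by (1.2) with $y=x+e_j$. We may therefore take expectations in (1.2):

$$|\Theta(y)-\Theta(x)-\langle\mathbb E\nabla_xf_\alpha(x,\omega),y-x\rangle|\le(\mathbb EL)\|y-x\|^2. \tag{4.1}$$

The assertion now follows from the definition of the gradient. □

*Remark 4.2.* Let $\bar M=\mathbb EM$. The expectation of the middle inequality in (3.3) is

$$\Theta(x+h)-\Theta(x)-\langle\nabla\Theta(x),h\rangle\ge\tfrac12\langle h,Bh\rangle,\qquad B:=\bar M^TA+A^T\bar M-\alpha A^TGA. \tag{4.2}$$

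Thus, if $B\succeq\sigma I$, then $\Theta$ is convex when $\sigma\ge0$ and strongly convex with modulus $\sigma$ when $\sigma>0$.

If $M^TA+A^TM\succeq\beta_0I$ almost surely and $\mu_{\max}$ is the largest eigenvalue of $A^TGA$, we may take $\sigma=\beta_0-\alpha\mu_{\max}$. This gives every case of [5, Theorem 4.2] and, for deterministic data, of [5, Theorem 3.4]. Note that (4.2) involves only the mean matrix. Chen, Wets and Zhang [14] obtained a convexity condition on the mean matrix for a different ERM formulation.

## 5. Convergence of Optimal Solutions and Stationary Points

Let $L_k:=N_k^{-1}\sum_{i=1}^{N_k}L(\omega_i)$. Since $\mathbb Q^n$ is countable, the strong law shows that, with probability one,

$$L_k\to\mathbb EL\qquad\text{and}\qquad\Theta_k(y)\to\Theta(y)\quad\text{for all }y\in\mathbb Q^n. \tag{5.1}$$

The rest of the argument is deterministic.

**Lemma 5.1.** *Let Assumption 2.1 hold, and fix a sample sequence satisfying* (5.1)*. If $x^k\to x^*$ in $\mathbb R^n$ along a subsequence of indices, then $\Theta_k(x^k)\to\Theta(x^*)$ and $\nabla\Theta_k(x^k)\to\nabla\Theta(x^*)$ along that subsequence.*

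*Proof.* Let $k$ run through the subsequence, and consider the tangent planes

$$T_k(y):=\Theta_k(x^k)+\langle\nabla\Theta_k(x^k),y-x^k\rangle.$$

Averaging (1.2) over the sample gives

$$|\Theta_k(y)-T_k(y)|\le L_k\|y-x^k\|^2. \tag{5.2}$$

By (5.1) and (5.2), the values of $T_k$ at $0,e_1,\dots,e_n$ are bounded. So $\{T_k\}$ is bounded in the $(n+1)$-dimensional space of affine functions. Each of its accumulation points $T$ satisfies

$$|\Theta(y)-T(y)|\le(\mathbb EL)\|y-x^*\|^2$$

for $y\in\mathbb Q^n$, and hence for all $y$, since $\Theta$ is continuous by Theorem 4.1. This forces $T(x^*)=\Theta(x^*)$ and $\nabla T=\nabla\Theta(x^*)$. The accumulation point is therefore unique, and $T_k\to T$. Consequently $\Theta_k(x^k)=T_k(x^k)\to\Theta(x^*)$ and $\nabla\Theta_k(x^k)=\nabla T_k\to\nabla\Theta(x^*)$. □

*Definition 5.2.* A point $x\in X$ is stationary for (2.4) if $\langle\nabla\Theta(x),y-x\rangle\ge0$ for every $y\in X$. Stationarity for (2.5) is defined in the same way with $\Theta_k$.

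**Theorem 5.3** (Ma and Huang [5, Theorems 5.1 and 5.3])**.** *Let Assumption 2.1 hold. With probability one, the following statements are true for every sequence $\{x^k\}\subseteq X$ and every accumulation point $x^*$ of that sequence.*

(i) *If each $x^k$ is an optimal solution of* (2.5)*, then $x^*$ is an optimal solution of* (2.4)*.*

(ii) *If each $x^k$ is stationary for* (2.5)*, then $x^*$ is stationary for* (2.4)*.*

*Proof.* Fix a sample sequence satisfying (5.1) and a subsequence along which $x^k\to x^*$. Since $X$ is closed, $x^*\in X$. Let $y\in X$. In cases (i) and (ii), respectively,

$$\Theta_k(x^k)\le\Theta_k(y),\qquad\langle\nabla\Theta_k(x^k),y-x^k\rangle\ge0.$$

Apply Lemma 5.1 to $x^k$ and to the constant sequence $y$. In the limit we obtain, respectively,

$$\Theta(x^*)\le\Theta(y),\qquad\langle\nabla\Theta(x^*),y-x^*\rangle\ge0.$$

Since $y\in X$ was arbitrary, both statements follow. □

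*Remark 5.4.* The words "with probability one" are implicit in [5], where they enter through the strong law, and they cannot be dropped. Take $n=1$, $S=\mathbb R$, $N=0$, $G=\alpha=1$ and $F(x,\omega)=x-\omega$, where $\omega=\pm1$ with equal probability. Then $\Theta(x)=(x^2+1)/2$ has $0$ as its only stationary point, while the sample sequence $1,1,\dots$ gives $x^k=1$ for all $k$.

*Remark 5.5.* The point $x^*$ may depend on the sample, so applying the strong law at $x^*$, as in [5, (5.8) and (5.17)], requires an additional argument. Here the law is applied only to the fixed countable family in (5.1). One null set therefore serves for all choices of $x^k$, $x^*$ and $y$, and these choices need not be measurable.
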